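# A threshold at degree seven for Anderson localization in regular Newman–Miller networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-size limit of Newman–Miller networks in which every node has degree $c\ge3$ and every edge has unit weight, so that the only disorder is the number of triangles per node. We prove that some distribution of triangles produces an interval of pure point spectrum if and only if $c\le6$. For $c\ge7$ and every distribution, the local density of states is positive at almost every point of the spectrum. For $c=3,4,5,6$ we give explicit distributions that are dynamically localized near the lower spectral edge and have extended states on another interval. The threshold results from two competing effects: triangles make eigenvectors decay faster at negative eigenvalues, while rare triangle-free regions supply states there.

## I. INTRODUCTION

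Whether the eigenvectors of a network are localized or extended determines how far waves and linear perturbations travel on it. Localization is usually attributed to random potentials, random weights or unequal degrees. Real networks have another kind of irregularity, since triangles are unevenly distributed among their nodes.

The model of Newman [1] and Miller [2] prescribes the numbers of single edges and triangles at each node. Its spectral density was first computed in homogeneous cases [3,4]. Pham, Peron and Metz [5] derived the resolvent equations for an arbitrary distribution, and they asked how triangle fluctuations affect localization. Related studies treat Husimi trees with a random potential [6] and quantum walks on clustered networks [7].

The rigorous theory concerns mainly trees with a continuously distributed potential, following the work of Abou-Chacra, Thouless and Anderson [8]. There, localized states [9], extended states [10] and, at large degree, mobility edges [11] are established. The work closest to this one is that of Aizenman and Warzel [12], who showed that resonances delocalize the states when the resolvent is not summable. Extended states are also known on Galton–Watson trees [13], and their onset is the subject of recent preprints [14]. None of these results covers a regular network whose only random variable is a triangle count. Such a variable takes finitely many values, so the usual averaging over a potential is unavailable.

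In this paper we determine the degrees for which clustering heterogeneity alone can cause localization. We work with the infinite $c$-regular Newman–Miller network with unit weights. For $c\ge7$, the absolutely continuous spectrum fills the whole spectrum, however strong the fluctuations are. For each $3\le c\le6$, suitable fluctuations give both an interval of localized states and an interval of extended states.

Two ingredients make this possible. The first is that real solutions of the cavity equations have bounded densities, even though the disorder is discrete. We deduce this from a theorem of Li [15] on random matrix products. Regularity of such stationary laws was used in one dimension by Bourgain [16]. The second is a deterministic lower bound on the size of solutions of the eigenvalue equation, valid for every arrangement of the triangles.

Section II defines the model. Section III recasts the resolvent equations in terms of transfer matrices. Section IV states the two theorems and proves them, and Section V discusses their scope. Appendices A and B bound the densities of the cavity fields from above and below, and Appendix C proves the localization estimate.

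## II. THE REGULAR CLUSTERED NETWORK MODEL

Fix $c\ge3$ and a distribution $p_t$ on $\{0,\dots,\lfloor c/2\rfloor\}$. A node of type $t$ belongs to $t$ triangles and has $s=c-2t$ single edges. Brackets $\langle\cdot\rangle$ denote averages over $p_t$.

As $N\to\infty$, the network seen from a random node $i$ converges to a tree of edges and triangles. The root has type $t$ with probability $p_t$. A node reached by a single edge has type $t$ with probability $sp_t/\langle s\rangle$, and a node reached by a triangle has type $t$ with probability $tp_t/\langle t\rangle$. All these choices are independent. Let $A$ be the adjacency operator of this infinite network, and put $G(z)=(z-A)^{-1}$ for $z=\lambda-i\varepsilon$.

We call $p$ *heterogeneous* if it is not concentrated on one value and $p_t>0$ for some $0<t<c/2$. For any other $p$, all nodes connected to the root have the same type.

The network is *extended at* $\lambda$ if $\lim_{\varepsilon\to0^+}\operatorname{Im}G_{ii}(z)>0$ almost surely. If this holds for almost every $\lambda$ in an interval, then that interval almost surely lies in the absolutely continuous spectrum.

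For an open interval $I$, let $Q_I(i,j)$ be the total variation on $I$ of the spectral measure $\langle\delta_j,1_{(\cdot)}(A)\delta_i\rangle$. The network is *localized on* $I$ if, for some $\gamma>0$,

$$\mathbb E\sum_j e^{\gamma\,\mathrm{dist}(i,j)}\,Q_I(i,j)^2<\infty. \tag{1}$$

This bounds the spreading of $e^{-i\tau A}1_I(A)\delta_i$ uniformly in time. By the RAGE theorem [17], and because the root is a typical node, the spectrum in $I$ is then almost surely pure point.

## III. THE RESOLVENT EQUATIONS

Throughout this section $p$ is heterogeneous. Constants $C$ may change from line to line.

### A. Mapping the network onto a tree

Replace each triangle by a centre joined to its three corners. Extend any function $\psi$ by assigning to the centre the sum of its values at the corners. The equation $A\psi=z\psi$ becomes

$$E_x\psi(x)=\sum_{x'\sim x}\psi(x')$$

on a tree, with $E_x=z+t_x$ at nodes and $E_x=1$ at centres.

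The sites below the root fall into three classes: nodes reached by a single edge (class $e$), nodes reached by a triangle (class $\Delta$), and centres. With positive probability, every class occurs below every other class.

The Schur complement formula gives cavity fields that satisfy

$$X_x=\Big(E_x-\sum_{x'\text{ child of }x}X_{x'}\Big)^{-1}, \tag{2}$$

and the same expression at the root equals $G_{ii}$. Write $X=g$ on class $e$, $X=y$ on class $\Delta$, and $X=1+h$ at centres. Then

$$g=\frac1{z-\sum g'-\sum h'},\qquad y=\frac1{z+1-\sum g'-\sum h'},\qquad h=\frac{y_1+y_2}{1-y_1-y_2}. \tag{3}$$

These are the equations of Ref. [5], where $h=\boldsymbol u^T\mathbb G\boldsymbol u$. If all nodes have type $t$, they reduce to

$$g=\frac1{z-(s-1)g-th},\qquad h=\frac2{z-1-sg-(t-1)h}. \tag{4}$$

The first equation is omitted if $s=0$, and the second if $t=0$.

### B. Transfer matrices

For $c=3,4$, some sites have only one child. From a site $x$, descend to the first site with at least two children, which may be $x$ itself, and call those children the *successors* of $x$. The passage to a successor is one *step*, and $|x|$ counts steps from the top site $0$ of a branch.

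Equation (2) now reads $X_x=M(Y)$. Here $Y$ is the sum of the fields of the successors, whose number lies between $2$ and $K=c-1$. The Möbius map $M$ is a product of at most three matrices $\begin{pmatrix}0&1\\-1&E\end{pmatrix}$.

At real $z=\lambda$, the possible values of $M(\infty)$ are $0$, $1/(\lambda+1)$, $1/(\lambda+2)$ and $(\lambda+1)/(\lambda^2+2\lambda)$. We always assume $\lambda\notin\{-2,-1,0,c\}$. There is then $D\ge1$, locally uniform in $\lambda$, such that

$$M(\infty)\ne\infty,\qquad |Y|>D\ \Longrightarrow\ |M(Y)|\le D. \tag{5}$$

For a solution $\psi$ on a branch, set $v_x=(\psi(x),\psi(\text{parent of }x))$. For any two solutions, the determinant $v\wedge v'$ is conserved:

$$v_0\wedge v_0'=\sum_{|x|=n}v_x\wedge v_x'. \tag{6}$$

Real fields define a solution through $\psi(x)=X_x\psi(\text{parent of }x)$. For this solution, a step from $x$ to $x'$ gives

$$v_x=M\tau_Zv_{x'},\qquad \tau_Z=\begin{pmatrix}1&Z\\0&1\end{pmatrix},$$

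where the *side sum* $Z$ collects the fields of the other successors. Let $T_x\in SL_2(\mathbb R)$ be the product of these matrices along the path to $x$, so that $v_0=T_xv_x$, and put

$$W(x)=\|v_x\|/\|v_0\|.$$

The *shape* of a path records the types met and the successors chosen. Given the shape, the side sums and the field at the endpoint are independent.

We identify a field $X$ with the direction of the vector $(X,1)$. Let $m$ be the uniform law on directions, which is the Cauchy law for $X$. An *angular density* is a density with respect to $m$.

In suitable coordinates, a unit vector $v$ at angle $\phi$ satisfies $\|Tv\|^2=\|T\|^2\sin^2\phi+\|T\|^{-2}\cos^2\phi$. Hence, if $v$ has angular density at most $F$ and $0<\theta<1$,

$$\mathbb E\|Tv\|^{-\theta}\le \frac{C_\theta F}{\|T\|^{\theta}},\qquad \mathbb E\|Tv\|^{-1}\le \frac{CF\log(e\|T\|)}{\|T\|},\qquad m\{\|Tv\|\le\sqrt2\}\ge\frac1{C\|T\|}. \tag{7}$$

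### C. Real solutions of the distributional equations

Each field is analytic for $\varepsilon>0$ and has positive imaginary part there. For almost every $\lambda$, it therefore has almost surely a finite nonzero boundary value. Kolmogorov's inequality bounds $\int|X(\lambda)|^{1/2}(1+\lambda^2)^{-1}d\lambda$ by a constant, so $\mathbb E|X(\lambda)|^{1/2}<\infty$ for almost every $\lambda$.

Equation (2) gives

$$\operatorname{Im}X_x\ge|X_x|^2\sum_{x'\text{ child of }x}\operatorname{Im}X_{x'}. \tag{8}$$

A boundary value can thus be real only if those of all the successors are real. The largest of the three probabilities of being real is then at most its own square, so it equals $0$ or $1$. Consequently, for almost every $\lambda$, either the network is extended or all fields are almost surely real.

A *real solution* is a triple of laws on $\mathbb R$, one for each class, that solves Eq. (2) in distribution and has a finite moment of some positive order. The next two propositions are proved in Appendices A and B.

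**Proposition 1.** *The laws of a real solution have bounded angular densities.*

**Proposition 2.** *The following holds for $\lambda$ outside a countable set. Suppose that Eq. (4) has a solution in the upper half-plane for some $t$ with $p_t>0$, where $t=0$ if $c=3$. Then the angular densities of every real solution are bounded below by a positive constant.*

## IV. RESULTS

**Theorem 1.** *Let $c\ge7$ and let $p$ be heterogeneous or concentrated on one value. The spectrum of $A$ is almost surely a deterministic interval, and the network is extended at almost every point of it.*

The remaining distributions are supported on $\{0,c/2\}$. They give two separate homogeneous networks, and the theorem applies to each of them.

For the second theorem, put

$$\Lambda=2\sqrt{c-1},\qquad a=\frac1{\sqrt{c-1}},\qquad b=\frac2{1+a+1/a},$$

and define

$$\alpha_t=\frac1{\Lambda-(s-1)a-tb},\qquad \beta_t=\Big[1+\frac{\Lambda}{\Lambda-1}\big(\Lambda-1-sa-(t-1)b\big)\Big]^{-1}, \tag{9}$$

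$$\mathcal M=\begin{pmatrix}\langle s(s-1)\alpha_t\rangle/\langle s\rangle&\langle2st\,\alpha_t\rangle/\langle s\rangle\\[2pt] \langle st\,\beta_t\rangle/\langle t\rangle&\langle2t(t-1)\beta_t\rangle/\langle t\rangle\end{pmatrix}. \tag{10}$$

**Theorem 2.** *Let $3\le c\le6$ and let $p$ be heterogeneous with $p_0>0$. Almost surely the spectrum contains $[-\Lambda,\Lambda]$ and has lower edge $-\Lambda$.*

*(a) The network is extended at almost every $\lambda\in(4-c,c-2)$ if $c\ge4$, and at almost every $\lambda$ in a neighbourhood of $2$ if $c=3$.*

*(b) If $\mathcal M$ has spectral radius less than one, the network is localized on a neighbourhood of $-\Lambda$, and the spectral density is bounded there.*

*(c) The hypothesis of (b) holds for all sufficiently small $q>0$ when*

$$p_{(c-1)/2}=1-q,\quad p_0=q\qquad(c=3,5),$$

$$p_{c/2}=1-q-q^2,\quad p_{c/2-1}=q,\quad p_0=q^2\qquad(c=4,6).$$

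### A. A criterion for extended states

We say that *solutions grow at* $\lambda$ if there are $\varrho<1$ and $C$ such that every real-valued solution $\psi$ on every branch satisfies

$$\sum_{|x|=n}\|v_x\|\ge C^{-1}\varrho^{-n}\|v_0\|\qquad\text{for all }n. \tag{11}$$

**Lemma 1.** *Solutions grow for $\lambda\in(4-c,c-2)$ if $c\ge4$, for $\lambda\in(2-c,c)\setminus\{-3\}$ if $c\ge7$, and for $\lambda$ near $2$ if $c=3$.*

*Proof.* It suffices to extend any unit vector $v_0'$ to a solution with $\|v_x'\|\le C\varrho^{|x|}$. Taking $v_0'\perp v_0$ in Eq. (6) then gives Eq. (11).

Let each node of the network pass one common value to all its neighbours farther from the root. Along any path away from the root, the eigenvalue equation becomes

$$u_{j+1}=\frac{\mu u_j-u_{j-1}}{k}.$$

Here $(\mu,k)=(\lambda,c-1)$ at a node of class $e$, and $(\mu,k)=(\lambda-1,c-2)$ at a node of class $\Delta$. We need exponential decay for every admissible order of these two rules.

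For $\lambda\in(4-c,c-2)$, both rules have $(|\mu|+1)/k<1$, which gives the decay.

Next put $w_j=2u_j-u_{j-1}$. Then

$$u_{j+1}=\frac{(\mu-2)u_j+w_j}{k},\qquad w_{j+1}=\frac{(2\mu-4-k)u_j+2w_j}{k}.$$

This strictly contracts $\max(|u_j|,|w_j|)$ whenever $3<\mu<k+1$. Both rules meet that condition for $\lambda\in(4,c)$. Replacing $u_j$ by $(-1)^ju_j$ changes the sign of $\mu$ and covers $\lambda\in(2-c,-3)$. For $c\ge7$, the three intervals cover $(2-c,c)\setminus\{-3\}$.

For $c=3$, a node of class $\Delta$ is always followed by one of class $e$. At $\lambda=2$, we therefore only compose the maps

$$(u,u')\mapsto(u',u'-u/2),\qquad (u,u')\mapsto(u'-u,u'/2-u).$$

They decrease the form $3u^2-5uu'+4u'^2$ by $2u^2-\tfrac72uu'+2u'^2$ and by $u^2-\tfrac52uu'+\tfrac52u'^2$, respectively. All three forms are positive definite, so the contraction persists for $\lambda$ near $2$. ∎

**Proposition 3.** *Let $p$ be heterogeneous. The network is extended at almost every $\lambda$ at which solutions grow and the hypothesis of Proposition 2 holds.*

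The mechanism, and the use of a quantile of $\operatorname{Im}X$, come from Ref. [12]. We replace the average over a potential by Propositions 1 and 2, and we count resonances with a branching process.

*Proof.* Suppose the fields are real. Their angular densities are then bounded above and below, and every side sum has a density bounded below on compact sets.

*Step 1: three steps forget the input.* Fix a path shape with at least three steps, and let $T$ be its transfer matrix. We claim that, uniformly in the input direction $X$,

$$\mathbb P\big(TX\in\cdot\,,\ \|T\|\le C\big)\ge C^{-1}m. \tag{12}$$

Restrict all side sums to $[-3D,3D]$ and follow the last three steps upward. In the first, the sum exceeds $D$ in modulus with probability bounded below, so Eq. (5) puts the output in $[-D,D]$. In the second, the sum has a density bounded below on $[-D,D]$, so the output has angular density bounded below on $\{|X|>D\}$. In the third, adding the side sum extends this lower bound to all directions. This proves Eq. (12).

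A single step shrinks a vector by any prescribed factor if its input lies in $[J,J+1]$ and its side sum lies in $[-J-1,-J]$, with $J$ large. Place such a step between two blocks of three. For every shape of seven steps and every unit vector $v$, we obtain

$$\mathbb P\big(\text{direction of }Tv\in\cdot\,,\ \|Tv\|\le\tfrac14\big)\ge C^{-1}m. \tag{13}$$

*Step 2: amplified paths survive.* Take expectations in Eq. (11) and use the second bound in Eq. (7). Terms with $\|T_x\|>K^{2n}$ contribute $o(1)$, so for large $n$

$$\mathbb E\sum_{|x|=n}\|T_x\|^{-1}\ge \frac{\varrho^{-n}}{Cn}.$$

By the third bound in Eq. (7), the expected number of sites with $|x|=n$ and $W(x)\ge1/\sqrt2$ tends to infinity.

Now add seven steps on top, apply Eq. (13), and divide by the bounded angular density of the top field. For some fixed $n$, this gives

$$\mathbb E\big[\#\{x:|x|=n+7,\ W(x)\ge2\}\,\big|\,X_0\big]\ge2$$

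almost surely, for each class of the top site.

Call these sites the offspring of $0$, and iterate. Given all shapes and fields down to some depth, the branches below are independent, each conditioned only on its top field. We therefore have a multitype branching process with bounded offspring numbers. Thin it so that every conditional mean equals $2$. The size of generation $k$, divided by $2^k$, is then a martingale bounded in $L^2$. So the process survives with positive probability. Each site of generation $k$ has $W\ge2^k$.

*Step 3: the imaginary parts.* Let $\xi_\varepsilon>0$ be a median of $\operatorname{Im}X(z)$ on class $\Delta$. Choose $J$ such that $|X(\lambda)|\le J$ with probability at least $3/4$ on this class. A site of class $\Delta$ then satisfies both $\operatorname{Im}X(z)\ge\xi_\varepsilon$ and $|X(\lambda)|\le J$ with probability at least $1/4$.

Apply Eq. (12) to a fixed shape ending in class $\Delta$. It shows that a site of generation $k$ has such a descendant, joined to it by a bounded transfer matrix, with conditional probability at least $1/C$. Iterating Eq. (8) down to that descendant, we find

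$$\liminf_{\varepsilon\to0}\mathbb P\big(\operatorname{Im}X_0(z)\ge C^{-1}4^k\xi_\varepsilon\big)\ge C^{-1},$$

with $C$ independent of $k$.

Let $\pi$ be the maximum over the three classes of $\lim_{B\to\infty}\limsup_{\varepsilon\to0}\mathbb P(\operatorname{Im}X(z)<B\xi_\varepsilon)$. We have shown that $\pi<1$. Every site has at least two independent successors, and the factors $|X|^2$ in Eq. (8) have nonzero limits. Hence $\pi\le\pi^2$, and so $\pi=0$. This contradicts the definition of the median, which gives $\pi\ge1/2$. ∎

### B. Networks of degree at least seven

We first bound the spectrum for any $c\ge3$. For real $w\notin[0,1]$, define $g$ and $h$ by

$$w=\frac1g-g=\frac2h+1-h,\qquad |g|<1,\quad h^2<2. \tag{14}$$

Both are positive if $w>1$. Both are negative, with $h>-1$, if $w<0$. The function $2/x-x$ decreases on each half-line, and its value $w-g$ at $x=2g$ exceeds its value $w-1$ at $x=h$. Thus $h>2g$, and

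$$\lambda_t(w)=w+sg+th=w+cg+t(h-2g)$$

increases with $t$.

Orient the network away from one of its ends, so that every node has a parent. For an edge or a triangle with parent $0$, use the identities

$$g\psi_0^2+\frac{\psi_1^2}g-2\psi_0\psi_1=\frac{(g\psi_0-\psi_1)^2}{g},$$

$$h\psi_0^2+\Big(1+\frac2h\Big)(\psi_1^2+\psi_2^2)-2(\psi_0\psi_1+\psi_0\psi_2+\psi_1\psi_2)=\frac{(h\psi_0-\psi_1-\psi_2)^2}h+\Big(1+\frac1h\Big)(\psi_1-\psi_2)^2 .$$

When these are summed, a node of type $t$ receives the weight $\lambda_t(w)$. If $t_-$ and $t_+$ are the extreme types allowed by $p$, it follows that

$$A\le\lambda_{t_+}(w)\quad(w>1),\qquad A\ge\lambda_{t_-}(w)\quad(w<0). \tag{15}$$

The choice $g=-a$ has $\lambda_0(w)=-\Lambda$, so $A\ge-\Lambda$ for every $p$.

**Lemma 2.** *Let $c\ge7$. If the boundary values of the homogeneous fields of type $t$ are real, finite and nonzero at $\lambda$, then $\lambda=\lambda_t(w)$ for some $w\notin[0,1]$.*

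*Proof.* Put $w=z-sg-th$. Equation (4) gives the two equalities in Eq. (14). Set $\sigma=|g|^2/(1+|g|^2)$ and $\omega=|h|^2/(2+|h|^2)$. For $\varepsilon>0$, we have $\operatorname{Im}g=\sigma|\operatorname{Im}w|$ and $\operatorname{Im}h=\omega|\operatorname{Im}w|$. Taking the imaginary part of the definition of $w$ and letting $\varepsilon\to0$ yields

$$s\sigma+t\omega\le1. \tag{16}$$

If $s=0$ or $t=0$, take the missing field to be a root of smallest modulus in Eq. (14). For real fields,

$$\sigma(1-\sigma)=\frac1{w^2+4},\qquad\omega(1-\omega)=\frac2{w^2-2w+9}.$$

The ratio of the second quantity to the first lies strictly between $2/3$ and $5/2$, because $2w^2+2w+3>0$ and $w^2-10w+29>0$.

If $\sigma>1/2$, then $s=1$ and $t\ge3$. Equation (16) gives $\omega\le(1-\sigma)/3<\tfrac23\sigma(1-\sigma)$, which is impossible.

If $\omega>1/2$, then $t=1$ and $s\ge5$. In the same way $\sigma<\tfrac25\omega(1-\omega)$, which is also impossible.

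So $g$ and $h$ are the roots of smallest modulus. Finally, $w\in[0,1]$ would give $\sigma,\omega>1/4$. This violates Eq. (16), since $s+t\ge4$. ∎

*Proof of Theorem 1.* Let $[\lambda_-,\lambda_+]$ be the smallest interval that almost surely contains the spectrum. Take an interior point $\lambda$ at which the homogeneous fields have finite nonzero boundary values.

If the fields of type $t_+$ are real, then Lemma 2 and Eq. (15) force $w<0$, and hence $\lambda<0$. If those of type $t_-$ are real, they force $w>1$, and hence $\lambda>0$. One of the two types therefore has a solution of Eq. (4) in the upper half-plane. This already proves the theorem when $t_-=t_+$.

For heterogeneous $p$, it verifies the hypothesis of Proposition 2. Moreover $\lambda_+\le c$, and

$$\lambda_-\ge-2\sqrt{c-1}>2-c\qquad\text{for }c\ge7. \tag{17}$$

By Lemma 1 and Proposition 3, the network is extended almost everywhere in $[\lambda_-,\lambda_+]$. This interval is therefore the spectrum. ∎

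### C. Networks of degree at most six

*Proof of Theorem 2.* Since $p_0>0$, the network almost surely contains arbitrarily large triangle-free balls. Approximate eigenvectors of the regular tree then show that the spectrum contains $[-\Lambda,\Lambda]$. Equation (15) identifies the lower edge.

For $|\lambda|<\Lambda$, Eq. (4) with $t=0$ has a solution in the upper half-plane. Part (a) thus follows from Lemma 1 and Proposition 3.

For part (b), consider Eq. (3) at $z=-\Lambda$. Suppose that the inputs satisfy $g'\in[-a,0]$ and $h'\in[-b,0]$. Since $b\le2a$, the outputs satisfy

$$g\in[-a,0],\qquad a+\frac1a-1\le-\frac1y\le\Lambda-1,\qquad h\in[-b,0].$$

The recursion is monotone on this invariant set. Iterating it from $g=h=0$ therefore produces bounded fields $\bar X$, whose laws form a real solution.

The corresponding solution $\psi$ is multiplied by $g$ across a single edge, and by $y_1/(1-y_1-y_2)$ from the parent of a triangle to its first child. If the node reached has type $t$, the bounds above give

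$$|g|\le\alpha_t,\qquad \frac{|y_1|}{1+|y_1|+|y_2|}\le\beta_t .$$

Hence the ratios $W$ of the fields $\bar X$ satisfy $W(x)\le\hat W(x)$, where $\hat W(x)$ is a constant times the product of the factors $\alpha_t,\beta_t$ over the nodes above $x$. This bound depends only on the shape of the path.

The matrix $\mathcal M$ propagates the expected sum of these products by one generation. For some $\theta<1$, its spectral radius remains below one when $\alpha_t,\beta_t$ are replaced by $\alpha_t^\theta,\beta_t^\theta$. Therefore

$$\lim_{n\to\infty}\mathbb E\sum_{|x|=n}\hat W(x)^\theta=0 \tag{18}$$

for each class of the top site. Appendix C derives part (b) from Eq. (18).

For part (c), the limits of $\mathcal M$ as $q\to0$ are as follows.

| $c$ | rows of $\lim\mathcal M$ | spectral radius |
|---|---|---|
| 3 | $(0,\,2\alpha_1)$, $(\beta_1,\,0)$ | $<0.58$ |
| 4 | $(\alpha_1,\,2\alpha_1)$, $(0,\,2\beta_2)$ | $<0.56$ |
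| 5 | $(0,\,7/5)$, $(7/25,\,14/25)$ | $<0.97$ |
| 6 | $(\alpha_2,\,4\alpha_2)$, $(0,\,4\beta_3)$ | $<0.99$ |

Part (c) follows by continuity of the spectral radius. ∎

## V. DISCUSSION

Theorems 1 and 2 show that triangle fluctuations can produce an interval of pure point spectrum in a $c$-regular Newman–Miller network, with $c\ge3$, exactly when $c\le6$. The spectral density is bounded on the localized interval. The localized states are therefore not the finitely supported eigenvectors that small motifs generate, since those would give delta peaks.

Equation (17) explains the value seven. In a network made only of triangles, the resolvent on the negative axis is summable below $2-c$. Rare triangle-free regions supply states down to $-2\sqrt{c-1}$. These two ranges overlap precisely when $(c-2)^2<4(c-1)$. Lemma 1 shows that, for $c\ge7$, no mixture of edges and triangles gives summable solutions on any interval of the spectrum.

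Our results concern the infinite network with unit weights, and they do not address individual eigenvectors at finite $N$. Theorem 1 does not exclude additional singular spectrum carried by a set of zero Lebesgue measure. Theorem 2 establishes both phases, but it does not locate the transition between them.

## APPENDIX A: UPPER BOUND ON THE DENSITIES

For a density $f$ on $\mathbb R$, write

$$\|f\|_{(r)}=\|(1+x^2)^{1-1/r}f\|_{L^r(dx)}.$$

Up to a constant, this is the $L^r(m)$ norm of the angular density. A matrix $T\in SL_2(\mathbb R)$ changes it by a factor of at most $\|T\|^{2-2/r}$.

Consider successive levels of the recursion $X=M(Y)$. Let $f_n$ denote the densities of the fields at level $n$, and $\varphi_n$ the densities of the sums $Y$ formed from them. All norms are maximized over classes and shapes.

**Lemma 3.** *For $1\le r\le\infty$,*

$$\|f_{n+1}\|_{(r)}\le C\big(\|\varphi_n\|_r+\|\varphi_{n-1}\|_r\big). \tag{A1}$$

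*Proof.* It suffices to bound $\|\varphi_n\|_{(r)}$. The region $|Y|\le KD$ contributes at most $C\|\varphi_n\|_r$.

If $|Y|>KD$, some summand has modulus at least $|Y|/K>D$. Transfer the weight to that summand and apply Young's inequality. This region then contributes at most $C\|f_n1_{|x|>D}\|_{(r)}$. By Eq. (5), values $|x|>D$ come from sums in $[-D,D]$ at the preceding level. The last norm is therefore at most $C\|\varphi_{n-1}\|_r$. ∎

We use the following result.

**Theorem (Li [15], Theorem 1.3).** *Let $\mathsf m$ be a probability measure on $SL_2(\mathbb R)$ with $\int\|T\|^\eta d\mathsf m<\infty$ for some $\eta>0$, whose support generates a Zariski dense subgroup. Let $\nu$ be its stationary measure on the projective line, which is unique. If $\chi$ is $C^1$, $\phi$ is $C^2$, and $|\phi'|$ is bounded below on the support of $\chi$, then $\int e^{i\xi\phi}\chi\,d\nu\to0$ as $|\xi|\to\infty$.*

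*Proof of Proposition 1.*

*Nondegeneracy.* If one of the three laws were a point mass, all of them would be, because a sum of independent variables is constant only if each term is. Both equations (4) would then hold for a type with $s,t>0$, and one of them would hold for a second type. Subtracting gives $h=2g$. The two equations then give $g=1$ and $\lambda=c$, which is excluded. So no side sum is constant.

*Fourier decay.* From a site of any class, pass repeatedly to a uniformly chosen successor until one of class $\Delta$ is reached. This represents the top field as $TX$, where $X$ has the law $\nu_\Delta$ of class $\Delta$ and is independent of

$$T=M_1\tau_{Z_1}\cdots M_k\tau_{Z_k}.$$

The length $k$ has a geometric tail, so $\|T\|$ has a moment of some positive order. If we start from class $\Delta$, then $\nu_\Delta$ is stationary for the law $\mathsf m$ of $T$.

Varying $Z_k$ shows that the group generated by the support of $\mathsf m$ contains a nontrivial translation. This group does not fix $\infty$. For $k=1$ this follows from Eq. (5), and for $k\ge2$ it follows by varying $Z_1$. The group thus contains two unipotent elements with different fixed points, and it is Zariski dense.

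Apply Li's theorem with Möbius phases and smooth cutoffs, and use dominated convergence. The Fourier transforms of all three laws tend to zero at infinity. The same holds for the side sums, and it remains true after multiplying their laws by a smooth cutoff.

*Absolute continuity.* For $r>1$ close to $1$, the operator $\mathcal P=\int T_*\,d\mathsf m(T)$ is bounded on angular densities in $L^r(m)$. We claim that $\mathcal P^2$ is compact.

Condition on the shapes of the first two steps. This writes $\mathcal P^2$ as a finite sum of products of $\mathbb E(M_1\tau_{Z_1}M_2\tau_{Z_2})_*$ with bounded operators. Smoothly truncating the laws of $Z_1$ and $Z_2$ changes these operators arbitrarily little in norm.

Convolution with a truncated law is compact on functions supported in a bounded interval. Indeed, Fourier decay makes it a norm limit in $L^2$ of convolutions with smooth kernels, and interpolation with $L^1$ gives the same in $L^r$.

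Now split the input into a part supported in a large interval and a remainder. The convolution by $Z_2$ is compact on the first part. It keeps the remainder inside $\{|Y|>D\}$, which $M_2$ maps into $[-D,D]$. There the convolution by $Z_1$ is compact. This proves the claim.

The adjoint of $\mathcal P^2$ fixes constants, so $\mathcal P^2f=f$ for some nonzero $f\in L^r(m)$. By positivity and conservation of mass, $|f|$ is fixed as well. Then $|f|+\mathcal P|f|$ is stationary for $\mathsf m$. By uniqueness, $\nu_\Delta$ has angular density in $L^r(m)$, and hence so do the other two laws.

*Boundedness.* If $\|f\|_{(r)}<\infty$ for some $1<r\le2$, Young's inequality gives $\varphi\in L^{r'}$ with $1/r'=2/r-1$. Lemma 3 then gives $\|f\|_{(r')}<\infty$. Finitely many repetitions reach an exponent of at least $2$, and one more, starting from $r=2$, gives $r'=\infty$. ∎

## APPENDIX B: LOWER BOUND ON THE DENSITIES

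*Proof of Proposition 2.* For each class, let $U$ be the open set of directions near which the angular density is bounded below by a positive constant. These sets are nonempty, because the sums $Y$ have continuous densities. They are invariant: for any allowed type, Eq. (2) maps finite inputs taken from the sets $U$ into the set $U$ of the parent. We first show that one of them has finite complement.

If $t=0$ or $s=0$, Eq. (4) is the fixed point equation of an elliptic Möbius map. Its normalized trace is $\lambda/\sqrt{c-1}$ or $(\lambda-1)/\sqrt{c-2}$, so it is conjugate to an irrational rotation except for countably many $\lambda$. Finitely many images of an interval then cover the projective line. Only finitely many points are lost through infinite intermediate values.

Now let $s,t>0$ and $c\ge4$. The right-hand sides of Eq. (4) define a holomorphic self-map $\Phi$ of the product of two upper half-planes. At the fixed point, its derivative is

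$$\mathcal J=\begin{pmatrix}(s-1)g^2&tg^2\\ sh^2/2&(t-1)h^2/2\end{pmatrix}.$$

The matrix of absolute values is irreducible and fixes the positive vector $(\operatorname{Im}g,\operatorname{Im}h)$. One of its rows has two nonzero entries. By the equality case of the triangle inequality, $\mathcal J$ has spectral radius less than one unless $\zeta=h/g$ is real.

If $\zeta$ is real, Eq. (4) gives two real quadratics with the same nonreal root $g$. Comparing their coefficients yields

$$\zeta(\lambda-1)=2\lambda,\qquad (t-1)\zeta^2+(s-2t)\zeta-2(s-1)=0.$$

This allows at most two values of $\lambda$. For all other values, the fixed point is attracting. By normality and analytic continuation, the iterates of $\Phi$ converge to it on the whole domain.

Choose $g_0$, $h_0$ and a real interval $I_0$ such that $g_0+I_0$ and $1+h_0+I_0$ lie in the appropriate sets $U$. Let $\Phi_n(\tau)$ be the first coordinate of $\Phi^n(g_0+\tau,h_0+\tau)$. It is a real rational Herglotz function, and it converges on the upper half-plane to a nonreal constant.

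For large $n$, it maps $I_0$ onto the projective line. Otherwise, rotate an omitted value to $\infty$. The representing measures of the rotated functions vanish on $I_0$, whereas the measure of any subsequential limit is a positive multiple of Lebesgue measure. So the set $U$ of class $e$ has finite complement.

In either case, finiteness of the complement passes from children to parents, and hence to all classes. Every finite $Y$ is then a sum of admissible inputs, so each $U$ contains all directions except possibly $M(\infty)$. In particular, it contains $\infty$. The densities of the fields, and thus of their sums, are therefore at least a constant times $x^{-2}$ for large $|x|$. This shows that $M(\infty)\in U$ as well. Compactness of the projective line completes the proof. ∎

## APPENDIX C: LOCALIZATION NEAR THE LOWER EDGE

We assume Eq. (18) and follow the fractional moment strategy of Ref. [9]. For $\lambda$ near $-\Lambda$, let $X^{(n)}$ be the field obtained by applying $n$ steps of the recursion at $\lambda$ to the frozen fields $\bar X$ at depth $n$. For $n\le0$, we use the laws of $\bar X$ and the recursion at $-\Lambda$. Let $d(X,X')=|v\wedge v'|/(\|v\|\|v'\|)$ be the distance between the corresponding directions.

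**Lemma 4.** *There is a constant $F$ with the following property. For every $\eta>0$ there is $\delta>0$ such that, for $|\lambda+\Lambda|<\delta$ and all $n$, the fields $X^{(n)}$ have angular densities at most $F$, and $\mathbb E\,d(X^{(n)},\bar X)^\theta\le\eta$.*

*Proof.* Fix $\kappa>0$ with $8C^2\kappa^2\le1$, where $C$ is the constant in Eq. (A1) for $r=2$. By Proposition 1, we can choose a large $R$ such that $\|\varphi_0\|_2^2\le R$ and $|\hat f_0(\xi)|\le\kappa/2$ for $|\xi|\ge R$.

Decrease $\eta$ so that $\mathbb E\,d(X,\bar X)^\theta\le\eta$ forces the characteristic functions of $X$ and $\bar X$ to differ by at most $\kappa/2$ for $|\xi|\le R^{10}$. We prove by induction that

$$|\hat f_n(\xi)|\le\kappa\qquad\text{for }|\xi|\ge R. \tag{C1}$$

*Densities.* Assume Eq. (C1) for all levels $j<n$. Plancherel's identity and Lemma 3 give

$$\|\varphi_j\|_2^2\le R+\kappa^2\|f_j\|_2^2\le R+\tfrac14\big(\|\varphi_{j-1}\|_2^2+\|\varphi_{j-2}\|_2^2\big).$$

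Thus $\|\varphi_j\|_2^2\le2R$ for $j<n$, and $\|f_j\|_2^2\le CR$ for $j\le n$. By the Cauchy–Schwarz inequality, $\|\varphi_j\|_\infty+\|\hat\varphi_j\|_1\le CR$ for $j\le n$. Lemma 3 with $r=\infty$ now bounds the angular densities up to level $n$ by $F=CR$.

*Frequencies up to $R^{10}$.* Fix a depth $\ell$. For $j\le\ell$, the fields $X^{(j)}$ converge uniformly to $\bar X$ as $\lambda\to-\Lambda$. For small $\delta$, the ratios $W$ associated with $X^{(\ell)}$ are at most $2\hat W$. If $n>\ell$, Eq. (6) therefore gives

$$d(X^{(n)},X^{(\ell)})\le2\sum_{|x|=\ell}W(x)\hat W(x),$$

where $W$ belongs to $X^{(n)}$. Condition on the shape of each path and use Eq. (7) to obtain

$$\mathbb E\,d(X^{(n)},X^{(\ell)})^\theta\le CF\,\mathbb E\sum_{|x|=\ell}\hat W(x)^\theta.$$

By Eq. (18), we can choose first $\ell$ and then $\delta$, both independent of $n$, so that $\mathbb E\,d(X^{(n)},\bar X)^\theta\le\eta$. This proves Eq. (C1) for $R\le|\xi|\le R^{10}$.

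*Higher frequencies.* Write $X^{(n)}=M(Y)$ and condition on the shape. The density bound gives $\mathbb P(|Y|>R^2)\le C/R$. By Eq. (5), $|M''(Y)|\ge R^{-6}/C$ for $|Y|\le R^2$. Expand $\varphi_{n-1}$ in Fourier modes and apply van der Corput's second derivative estimate on each side of the pole of $M$. For $|\xi|\ge R^{10}$, this gives

$$|\hat f_n(\xi)|\le \frac CR+C\|\hat\varphi_{n-1}\|_1R^3|\xi|^{-1/2}\le\frac CR.$$

The right-hand side is at most $\kappa$ if $R$ was chosen large enough. ∎

**Lemma 5.** *For sufficiently small $\delta$, there is $\varrho<1$ such that the ratios associated with $X^{(L)}$ satisfy*

$$\mathbb E\sum_{|x|=n}W(x)^\theta\le C\varrho^n$$

*for all $L\ge n$ and $|\lambda+\Lambda|<\delta$.*

*Proof.* The side sums have angular densities at most $CF$, since some summand has modulus at least $|Z|/K$. For real $u,u'$, it follows that

$$\mathbb E|u+u'Z|^{-\theta}\le CF\max(|u|,|u'|)^{-\theta}. \tag{C2}$$

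For unit vectors $v$ and $v'$, the function $v'\cdot M_1\tau_{Z_1}M_2\tau_{Z_2}v$ is affine in each side sum. If it vanished identically, the lower left entry of $M_2$ would be zero, contrary to Eq. (5). By compactness, its largest coefficient is bounded below. Applying Eq. (C2) twice, we obtain for every fixed $T\in SL_2(\mathbb R)$

$$\sup_{\|v\|=1}\mathbb E\|TM_1\tau_{Z_1}M_2\tau_{Z_2}v\|^{-\theta}\le CF^2\|T\|^{-\theta}.$$

Divide each path into blocks of $n_0+2$ steps. Given the input from below, and after summing over shapes, each block contributes a factor of at most

$$CF^2K^2\,\mathbb E\sum_{|x|=n_0}\|T_x\|^{-\theta}. \tag{C3}$$

For the fields $\bar X$ at $\lambda=-\Lambda$, we have $\|T_x\|^{-1}\le\hat W(x)$. By Eq. (18), we can fix $n_0$ so that expression (C3) is at most $1/4$ for these fields.

The quantity $\|T_x\|^{-\theta}\le1$ is continuous in $\lambda$ and in the finitely many side fields. By Lemma 4 with $\eta$ and $\delta$ small, expression (C3) is therefore at most $1/2$ at every level. The remaining steps at the bottom of the path contribute a bounded factor, by Eq. (7). ∎

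*Completion of the proof of Theorem 2(b).* Let $I=(-\Lambda-\delta,-\Lambda+\delta)$. Freeze the fields $L$ steps below each child of the root. The frozen fields act as real boundary potentials that do not depend on $\lambda$. They define finite symmetric matrices $A_L$, which are uniformly bounded and converge strongly to $A$.

We now count poles of the resolvent of $A_L$, in the spirit of Kunz and Souillard [18]. Put $r_j(\lambda)=G_{ji}/G_{ii}$, and let $w_k>0$ be the residue of $G_{ii}$ at the eigenvalue $\lambda_k$. We have $\sum_kw_k\le1$ and $\sum_kw_kr_j(\lambda_k)^2\le1$. By the Cauchy–Schwarz inequality,

$$Q_I^{(L)}(i,j)^2=\Big(\sum_{\lambda_k\in I}w_k|r_j(\lambda_k)|\Big)^2\le2\sum_{\lambda_k\in I}w_k|r_j(\lambda_k)|^\theta .$$

Near $\lambda_k$, the set $\{|G_{ii}|>B\}$ has length asymptotic to $2w_k/B$. Hence

$$Q_I^{(L)}(i,j)^2\le\liminf_{B\to\infty}B\int_I1\{|G_{ii}|>B\}\,|r_j(\lambda)|^\theta\,d\lambda. \tag{C4}$$

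Condition on the type of the root and on the branch containing $j$, and call its top field $X_0$. The sum of the fields of the other branches has a bounded angular density. For $B\ge1$, the conditional probability of $|G_{ii}|>B$ is therefore at most $C/[B(1+X_0^2)]$.

On the other hand, $|r_j|\le C\sqrt{1+X_0^2}\,W(x)$, where $x$ is the top site of the step containing $j$. Sum Eq. (C4) over the nodes $j$ with $|x|=n$. Fatou's lemma and Lemma 5 bound the expectation of this sum by $C\varrho^n$, uniformly in $L$.

Total variation on an open interval is lower semicontinuous under strong convergence, so the same bound holds for $A$. Since $\mathrm{dist}(i,j)\le3n+3$, Eq. (1) follows for small $\gamma$.

The same pole count, without the factor $|r_j|^\theta$, gives $\mathbb E\langle\delta_i,1_{I'}(A)\delta_i\rangle\le C|I'|$ for every open interval $I'\subset I$. The spectral density is therefore bounded on $I$. ∎
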